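# The Minimum Pilot Overhead of Doubly Sparse Time-Varying Channels over All Waveforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedded pilot costs more than the samples it occupies, because it must be shielded from the data. We determine how small this overhead can be for a doubly sparse linear time-varying channel when the waveform is arbitrary. Consider frames of $N$ samples and a grid of $L$ delays and $B$ Doppler shifts, with $s_{\rm d}$ active delays and $s_{\rm D}$ active Doppler shifts per delay. If the data may leak into the pilot observation at relative amplitude $\varepsilon$, the minimum overhead for stable estimation of an underspread channel is

$$\min\left\{Ls_{\rm D},\; Bs_{\rm d},\; s_{\rm d}s_{\rm D}\Big(1+\frac{\log(1/\varepsilon)}{\log\big(2+\frac{N}{LB}\log(1/\varepsilon)\big)}\Big)\right\}.$$

This is exact up to constant factors for a delay-Doppler cluster, and up to a factor $\log^3(2LB)$ for uniform recovery of all hierarchically sparse channels. The three terms are attained by time-domain pilots, by frequency-domain pilots, and by Gaussian pulses with Hermite guards. Without leakage, no waveform improves on the better of the first two by more than these factors. With polynomially small leakage, the overhead depends on the delay and Doppler spreads only through logarithms. The last conclusion extends to off-grid Doppler shifts on the interior of the frame.

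## I. Introduction

High-mobility channels disperse a signal in time and frequency, but they often have few significant paths. It is natural to expect that few paths should mean a small training overhead. The obstacle is the guard around the pilots, which must protect them against every delay and Doppler shift that might occur. Its size depends on the waveform, and it is a main argument in the comparison of orthogonal time frequency space (OTFS) modulation [2] and affine frequency division multiplexing (AFDM) [3] with OFDM and single-carrier modulation (SCM).

Benzine, Bemani, Ksairi and Slock [1] ask which waveform best converts delay-Doppler sparsity into reduced overhead. They model the channel as hierarchically sparse and use the hierarchical restricted isometry property (HiRIP) [10] to obtain sufficient pilot counts for SCM, OFDM and AFDM. Their comparison favors AFDM. Sufficient conditions for a few designs cannot identify the best one, however. That requires a lower bound valid for all waveforms.

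Existing optimality results for embedded pilots treat channels without sparsity. Ma, Giannakis and Ohno [4] optimized time-domain training. Kannu and Schniter [5] characterized minimum-error transmissions by pilot-data orthogonality and an excitation condition. OTFS patterns are optimized in [6]. Romano et al. [7] recently gave an exact operator condition for decoupling the pilots from the payload, and observed that it can hold through cancellation, without disjoint supports. A general converse therefore cannot be obtained by counting guard samples. Compressive estimation [8], [9] uses a number of pilot symbols nearly proportional to the number of paths, but does not determine the cost of pushing the interference below a prescribed level. To our knowledge, no matching converse over all waveforms was available for this problem.

### Contributions

1. We prove a lower bound on the overhead for arbitrary pilot vectors, data subspaces and observation subspaces, at every leakage level (Theorem 1). This is the main result.
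2. We match it with three constructions (Theorem 2), which determines the trade-off between overhead and leakage.
3. We deduce that, under exact orthogonality, no waveform has a polynomial advantage over time- or frequency-domain pilots in the HiRIP sense. We also extend the converse to linear estimators that use the whole frame.
4. We give an overhead guarantee for off-grid Doppler shifts, with unknown support and any number of rays per grid point (Theorem 3).

The converse shows that each of about $s_{\rm d}s_{\rm D}$ time-frequency cells must be observed, and that each observed cell needs a guard of its own. The first step is in the spirit of Landau's density theorem [14]. The second was suggested by Bernstein's inequality on the growth of modules over the Weyl algebra [13]. Neither result is used in the proof.

### Outline

Section II defines pilot schemes. Section III states the overhead law on the grid and its consequences. Section IV treats off-grid Doppler shifts. The theorems are proved in the appendices.

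### Notations

The integer interval from $i$ to $j$ is $[\![i,j]\!]$. Logarithms are natural. For matrices, $A^*$ is the adjoint, $\|A\|$ the operator norm, $\|A\|_F$ the Frobenius norm, and $[A,A']=AA'-A'A$. The orthogonal projector onto $\mathcal V$ is $P_{\mathcal V}$, and $P^\perp=I-P$. Positive constants $c,C$ may change from line to line.

## II. System Model: Embedded Pilots with an Arbitrary Waveform

We use the on-grid model of [1] with a cyclic frame of $N$ samples. The frame prefix is common to all schemes and is not counted. Put $\omega=e^{2\pi\imath/N}$ and define, on $\mathbb C^N$,

$$(\Pi v)(n)=v(n-1),\qquad (\Delta v)(n)=\omega^nv(n),\qquad S_{l,q}=\Delta^q\Pi^l .$$

Products and adjoints of the shifts $S_{l,q}$ are again shifts, up to unimodular factors. The delay-Doppler grid is $\Lambda=[\![0,L-1]\!]\times[\![-Q,Q]\!]$. We write $B=2Q+1$ and call $\sigma=LB/N$ the spread factor. The channel with gains $\alpha\in\mathbb C^\Lambda$ is

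$$H(\alpha)=\sum_{\lambda}\alpha_\lambda S_\lambda .$$

**Definition 1 (Pilot scheme).** A pilot scheme consists of a unit vector $x\in\mathbb C^N$, a data subspace $\mathcal D$ and a nonzero observation subspace $\mathcal R$. The transmitter sends a multiple of $x$ plus a vector of $\mathcal D$. The receiver estimates the channel from the projection of the received frame onto $\mathcal R$. The *overhead* and the *measurement matrix* are

$$G=N-\dim\mathcal D,\qquad M\alpha=P_{\mathcal R}H(\alpha)x .$$

The *peak leakage* and the *mean leakage* are

$$\varepsilon_{\max}=\max_{\lambda\in\Lambda}\|P_{\mathcal R}S_\lambda P_{\mathcal D}\|,\qquad 
\varepsilon_{\rm av}=\Big(\frac{1}{LB\dim\mathcal R}\sum_{\lambda\in\Lambda}\|P_{\mathcal R}S_\lambda P_{\mathcal D}\|_F^2\Big)^{1/2}.$$

Every linear modulation with embedded pilots fits this definition: $\mathcal D$ is spanned by the data-bearing waveforms, and $\mathcal R$ by the receive filters of the pilot window. The quantity $\varepsilon_{\rm av}^2$ is the interference power per observed sample caused by white unit-power data through a uniformly placed path. Always $\varepsilon_{\rm av}\le\varepsilon_{\max}$. Fully guarded SCM, AFDM and OTFS frames have zero leakage.

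## III. Minimum Overhead for On-Grid Doubly Sparse Channels

### A. Recovery criteria

Fix integers $1\le s_{\rm d}\le L$ and $1\le s_{\rm D}\le B$.

**Definition 2 (HiRIP [10]).** A vector $\alpha$ is $(s_{\rm d},s_{\rm D})$-sparse if it occupies at most $s_{\rm d}$ delays, with at most $s_{\rm D}$ Doppler shifts at each. The constant $\delta_{s_{\rm d},s_{\rm D}}$ is the least $\delta$ for which all such vectors satisfy

$$(1-\delta)\|\alpha\|^2\le\|M\alpha\|^2\le(1+\delta)\|\alpha\|^2. \tag{1}$$

The converse needs much less than HiRIP.

**Definition 3 (Cluster error).** A cluster is a rectangle $\mathcal C\subset\Lambda$ of $s_{\rm d}$ consecutive delays and $s_{\rm D}$ consecutive Doppler shifts. With $M_{\mathcal C}$ the corresponding columns of $M$, put

$$\operatorname{mmse}_{\mathcal C}(\rho)=\frac1{s_{\rm d}s_{\rm D}}\operatorname{tr}\,(I+\rho M_{\mathcal C}^*M_{\mathcal C})^{-1}.$$

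This is the least mean squared error per coefficient for independent $\mathcal{CN}(0,1)$ gains on a known cluster, with pilot energy $\rho$, unit noise and no interference. If the lower bound in (1) holds on $\mathcal C$, then

$$\operatorname{mmse}_{\mathcal C}\big(4/(1-\delta)\big)\le 1/4. \tag{2}$$

### B. The overhead law

For $0<\varepsilon\le1/2$ define

$$k_\varepsilon=1+\frac{\log(1/\varepsilon)}{\log\big(2+\sigma^{-1}\log(1/\varepsilon)\big)},\qquad 
G_\star(\varepsilon)=\min\{Ls_{\rm D},\,Bs_{\rm d},\,s_{\rm d}s_{\rm D}k_\varepsilon\}.$$

For $\varepsilon=0$ we set $k_\varepsilon=\infty$.

**Assumption 1.** $LB\le N$ and $s_{\rm d}s_{\rm D}\log N\le N$.

**Theorem 1 (Converse for all waveforms).** For every $\rho\ge1$ there is $c(\rho)>0$ with the following property. Let Assumption 1 hold and let $0\le\varepsilon\le1/2$. If a pilot scheme has $\varepsilon_{\rm av}\le\varepsilon$ and $\operatorname{mmse}_{\mathcal C}(\rho)\le1/4$ for at least one cluster $\mathcal C$, then

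$$G\ge c(\rho)\,G_\star(\varepsilon).$$

*Proof.* See Appendix A. ∎

**Theorem 2 (Achievability).** For every $0<\delta<1$ there are $\sigma_0(\delta),C(\delta)>0$ with the following property. Suppose that $L$ and $B$ divide $N$, that $\sigma\le\sigma_0(\delta)$, and that $0\le\varepsilon\le1/2$.

(a) Some scheme has $\varepsilon_{\max}\le\varepsilon$ and $G\le C(\delta)G_\star(\varepsilon)$, and satisfies (1) on every cluster.

(b) Some scheme has $\varepsilon_{\max}\le\varepsilon$, $G\le C(\delta)G_\star(\varepsilon)\log^3(2LB)$ and $\delta_{s_{\rm d},s_{\rm D}}\le\delta$.

*Proof.* See Appendix B. ∎

By (2), Theorem 1 applies to both criteria of Theorem 2. Under the hypotheses of the two theorems, the minimum overhead is therefore $\Theta(G_\star)$ for clusters, and lies between $cG_\star$ and $CG_\star\log^3(2LB)$ for HiRIP. This holds for either notion of leakage.

### C. Consequences for the choice of waveform

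Taking $\varepsilon=0$ in Theorem 1 and using (2) gives the following.

**Corollary 1 (Exact orthogonality).** Under Assumption 1, a scheme with zero leakage that satisfies the lower bound in (1) for all $(s_{\rm d},s_{\rm D})$-sparse vectors, with $\delta<1$, has

$$G\ge c(\delta)\min\{Ls_{\rm D},Bs_{\rm d}\}.$$

**Remark 1 (Asymptotic comparison).** Consider the regime of [1], in which $L,Q\asymp K$, $N\asymp K^2$, $s_{\rm d}\asymp K^{\kappa_{\rm d}}$ and $s_{\rm D}\asymp K^{\kappa_{\rm D}}$. Take $0<\kappa_{\rm d},\kappa_{\rm D}<1$ and assume the hypotheses of Theorem 2. Up to logarithmic factors, the minimum HiRIP overhead is as follows.

| Leakage | Minimum overhead |
|---|---|
| $0$ | $K^{1+\min(\kappa_{\rm d},\kappa_{\rm D})}$ |
| $\exp(-K^\mu)$, $\mu>0$ | $K^{\min\{\kappa_{\rm d}+\kappa_{\rm D}+\mu,\ 1+\min(\kappa_{\rm d},\kappa_{\rm D})\}}$ |
| $K^{-A}$, $A>0$ fixed | $K^{\kappa_{\rm d}+\kappa_{\rm D}}$ |

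If $\kappa_{\rm d}+\kappa_{\rm D}<1$, the last entry is smaller than the guard of a single AFDM pilot.

**Remark 2 (Relation to the AFDM guarantee).** Theorem 2 of [1] states a small constant $\delta_{s_{\rm d},s_{\rm D}}$ for a leakage-free AFDM frame with overhead $(K+s_{\rm d}s_{\rm D})\operatorname{polylog}K$. Its pilot window captures all the pilot energy, so Corollary 1 applies after normalization. That statement therefore cannot hold in the uniform sense of Definition 2. The proof in [1] bounds the constant for a different block partition, in which a random scattered support is sparse with high probability. Our converse does not concern such typical supports. For AFDM the obstruction is easy to see, since paths on one chirp line share the same received samples. Corollary 1 shows that no other waveform avoids the cost.

Definition 1 fixes the observation subspace in advance. The next result lets a linear estimator use the whole frame and know the cluster. Suppose it observes

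$$y=\sqrt\rho\,H(\alpha)x+v+w,$$

where $\alpha$ has independent $\mathcal{CN}(0,1)$ entries on $\mathcal C$ and $w\sim\mathcal{CN}(0,I)$ is independent of $\alpha$. The interference $v$ has zero mean, is uncorrelated with both, and has covariance

$$V\succeq\frac{\gamma}{LB}\sum_{\lambda\in\Lambda}S_\lambda P_{\mathcal D}S_\lambda^* .$$

Such interference arises when white data pass through a diffuse background spread over $\Lambda$, and $\gamma$ measures its power relative to the noise.

**Corollary 2 (Arbitrary linear estimators).** Let Assumption 1 hold, and let $\beta\ge1$, $\rho\ge8\beta$ and $\gamma\ge256\beta$. If some linear estimator of $\alpha$ from $y$ has mean squared error at most $\beta/\rho$ per coefficient, then $G\ge c(\beta)\,G_\star\big(8\sqrt{\beta/\gamma}\big)$.

*Proof.* Let $X$ have the unit columns $S_\lambda x$, $\lambda\in\mathcal C$. The best linear error is

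$$f(\rho)=|\mathcal C|^{-1}\operatorname{tr}\big(I+\rho X^*(I+V)^{-1}X\big)^{-1}.$$

With $V$ fixed, $\rho f(\rho)$ is nondecreasing, so $f(\rho_0)\le1/8$ for $\rho_0=8\beta$. Let $\mathcal R$ be the spectral subspace of $V$ for eigenvalues at most $8\rho_0$. Then $(I+V)^{-1}\preceq P_{\mathcal R}+I/(8\rho_0)$.

For $A\succeq I$ and $Y\succeq0$ we have $\operatorname{tr}A^{-1}-\operatorname{tr}(A+Y)^{-1}\le\operatorname{tr}Y$. Hence $\operatorname{mmse}_{\mathcal C}(\rho_0)\le f(\rho_0)+1/8\le1/4$, and in particular $\mathcal R\ne0$. Moreover,

$$\varepsilon_{\rm av}^2\le\frac{\operatorname{tr}(P_{\mathcal R}V)}{\gamma\dim\mathcal R}\le\frac{64\beta}{\gamma}\le\frac14 .$$

Theorem 1 now applies. ∎

At a fixed spread factor, an error within a constant factor of the interference-free value thus requires on the order of $\log\gamma/\log\log\gamma$ dimensions per unknown, until the bound saturates at $\min\{Ls_{\rm D},Bs_{\rm d}\}$.

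## IV. Doubly Sparse Channels with Off-Grid Doppler Shifts

For real $\nu$ let $\Delta^\nu=\operatorname{diag}(e^{2\pi\imath\nu n/N})_{n=0}^{N-1}$. The following is a deterministic version of the off-grid model of [1].

**Definition 4.** A finite sum of rays $H=\sum_pg_p\Delta^{\nu_p}\Pi^{l_p}$, with $l_p\in[\![0,L-1]\!]$, is *off-grid $(s_{\rm d},s_{\rm D})$-sparse* if the grid points nearest to the pairs $(l_p,\nu_p)$ form an $(s_{\rm d},s_{\rm D})$-sparse support. Its taps are $h_{l,n}=\sum_{p:\,l_p=l}g_pe^{2\pi\imath\nu_pn/N}$.

The off-grid analysis of [1] takes the support as known and assumes that the number of pilots is sufficient. The next theorem gives an explicit overhead without knowledge of the support. It needs no separation between rays and no bound on their number.

**Theorem 3.** Fix $0<\beta<1/4$. There is $C=C(\beta)$ with the following property. Assume the hypotheses of Theorem 2 with $\delta=1/4$ and $\varepsilon>0$, and put $t=\log(1/\varepsilon)$. There are a scheme with

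$$G\le C\,s_{\rm d}s_{\rm D}\,t\,k_\varepsilon\log^3(2LB),$$

a diagonal receive window $0\preceq\Psi\preceq I$, and an estimator based on $P_{\mathcal R}\Psi\big(H(x+d)+w\big)$, such that

$$\Big(\frac1N\sum_l\ \sum_{\beta N\le n\le(1-\beta)N}|\hat h_{l,n}-h_{l,n}|^2\Big)^{1/2}\le C\|P_{\mathcal R}\Psi w\|+C\varepsilon t\,(1+\|d\|)\sum_p|g_p| .$$

The bound holds for all $d\in\mathcal D$, all $w$, and all off-grid $(s_{\rm d},s_{\rm D})$-sparse channels with $|\nu_p|\le Q-Ct$.

*Proof.* See Appendix C. ∎

For white noise of variance $\sigma_w^2$ we have $\mathbb E\|P_{\mathcal R}\Psi w\|^2\le\sigma_w^2\dim\mathcal R\le\sigma_w^2G$. For $\varepsilon=N^{-A}$ with $A$ fixed, the overhead is $O(s_{\rm d}s_{\rm D}\log^5N)$. We do not claim that the logarithmic factors are optimal, and the theorem does not cover the edges of the frame.

## V. Conclusions

For clustered or uniform recovery, the best pilot design depends on how much leakage is tolerated. With none, time-domain or frequency-domain pilots are essentially optimal among all waveforms. With polynomially small leakage, Gaussian pulses bring the overhead within logarithmic factors of the number of unknowns. The function $G_\star$ describes the whole transition.

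These are scaling laws, and the constants have not been optimized for short frames. The sharp constants and the logarithmic gap for HiRIP remain open. Receivers that detect the data jointly with the channel lie outside the model, as they do in [1].

## Appendix A: Proof of Theorem 1

Write $a=s_{\rm d}$ and $b=s_{\rm D}$. In this appendix $C$ is an absolute constant.

The plan is as follows. A small overhead produces a projector $P\succeq P_{\mathcal R}$ of small rank that almost commutes with two shifts in most time-frequency cells (Lemmas 4 and 5). Good estimation puts, in many cells, a vector with a substantial component in the range of $P$ (Lemma 3). All nearby shifts of that vector then have such a component, which is impossible for a projector of small rank (Lemma 2).

### 1. Reductions and parameters

Replacing $x$ by a shift of $x$, we may take the cluster to be $\mathcal C=[\![0,a-1]\!]\times[\![0,b-1]\!]$. This changes the columns of $M_{\mathcal C}$ only by phases and does not affect the leakage.

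The error hypothesis gives $\dim\mathcal R\ge\operatorname{rank}M_{\mathcal C}\ge3ab/4$. Some $\lambda\in\Lambda$ satisfies $\operatorname{tr}(P_{\mathcal R}S_\lambda P_{\mathcal D}S_\lambda^*)\le\varepsilon^2\dim\mathcal R$, so $\dim\mathcal R\le G+\frac14\dim\mathcal R$. Thus

$$G\ge\tfrac34\dim\mathcal R\ge\tfrac9{16}ab. \tag{3}$$

Set

$$\kappa=\rho^{-1/2},\qquad r=100\rho,\qquad \eta=e^{-40\pi r}/6400,\qquad k=\big\lfloor c_1\min\{k_\varepsilon,L/a,B/b\}\big\rfloor,$$

where $c_1\le1/8$ is an absolute constant chosen below. The minimum here equals $G_\star/(ab)$. If $k$ is bounded in terms of $\rho$, then (3) proves the theorem. We may therefore assume that $k$ is as large as needed in terms of $\rho$. It suffices to derive a contradiction from

$$G\le\eta\,abk. \tag{4}$$

Define

$$l_0=\Big\lfloor\frac L{8k}\Big\rfloor\ge a,\quad q_0=\Big\lfloor\frac B{8k}\Big\rfloor\ge b,\quad U=\Pi^{l_0},\quad W=\Delta^{q_0},\quad J=\Big\lfloor\frac N{l_0q_0}\Big\rfloor,\quad \tau=J^{-2}.$$

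Then

$$64k^2\le J\le\min\{N,\,256k^2/\sigma\}. \tag{5}$$

In particular $N$ is large. We choose $c_1$ so that

$$6(k+1)\,(5/\tau^2)^k\,\varepsilon^2\le\tau^2. \tag{6}$$

This is automatic if $\varepsilon=0$. Otherwise put $t=\log(1/\varepsilon)$. By (5), it suffices to have $Ck\log(k/\sigma)\le t$. Since $k\ge2$, we have $k\le2c_1t/\log(2+t/\sigma)\le t$. Hence $k\log(k/\sigma)\le2c_1t$, and a small $c_1$ works.

Finally, let $m=\lceil10\log_2N\rceil$. Assumption 1 gives

$$(m+1)ab\le16N\le rN. \tag{7}$$

### 2. Time-frequency localization

Write $\Delta=e^{2\pi\imath\mathbf t}$ and $\Pi=e^{2\pi\imath\mathbf f}$, with spectral values in $\mathbb T=\mathbb R/\mathbb Z$. For $u\in\mathbb T$, $|u|$ is the distance to $0$.

For $z=(\theta,\varphi)\in\mathbb T^2$ and $s>0$, let $T_z^s$ be the spectral projector onto $|\mathbf t-\theta|\le s/b$, and let $F_z^s$ be the one onto $|\mathbf f-\varphi|\le s/a$. We measure the part of a vector outside this cell by

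$$\operatorname{out}_z^s(v)=\|(I-T_z^s)v\|+\|(I-F_z^s)v\|.$$

Integrals in $z$ use the uniform probability measure on $\mathbb T^2$.

**Lemma 1.**

(i) If $A$ is a linear combination of shifts $S_{l,q}$ with $|l|\le s'N/b$ and $|q|\le s'N/a$, then $\operatorname{out}_z^{s+s'}(Av)\le\|A\|\operatorname{out}_z^s(v)$.

(ii) For all $v,w$,

$$|\langle w,v\rangle-\langle F_z^sT_z^sw,v\rangle|\le\|w\|\operatorname{out}_z^s(v),\qquad\int\|F_z^sT_z^sw\|^2dz\le\frac{4s^2}{ab}\|w\|^2 .$$

(iii) If $E=\sum_{|l|<a,\,|q|<b}e_{l,q}S_{l,q}$, then $\int\|T_z^sEF_z^s\|^2dz\le e^{8\pi s}\|E\|_F^2/N$.

*Proof.* (i) The shift $S_{l,q}$ moves $\mathbf t$ by a distance at most $|l|/N$ and $\mathbf f$ by a distance at most $|q|/N$. Hence $(I-T_z^{s+s'})AT_z^s=0$, and likewise for $F$.

(ii) The first bound follows from $\|v-T_z^sF_z^sv\|\le\operatorname{out}_z^s(v)$. For the second, integrate in $\varphi$ using $\int F_z^s\,d\varphi\preceq(2s/a)I$, and then in $\theta$.

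(iii) Let $X$ be $b$ times the signed distance $\mathbf t-\theta$ on the range of $T_z^s$, and zero on its complement. Define $Y$ in the same way from $a$, $\mathbf f-\varphi$ and $F_z^s$. Both have norm at most $s$. Expanding the exponentials gives

$$T_z^sEF_z^s=\sum_{i,j\ge0}\frac{f_{ij}(z)}{i!\,j!}\,T_z^sX^jY^iF_z^s,\qquad f_{ij}(z)=\sum_{l,q}e_{l,q}\Big(\frac{2\pi\imath l}a\Big)^i\Big(\frac{2\pi\imath q}b\Big)^je^{2\pi\imath(q\theta+l\varphi)} .$$

By Parseval's identity, $\|f_{ij}\|_{L^2}\le(2\pi)^{i+j}\|e\|$. Minkowski's inequality bounds the $L^2$ norm of $\|T_z^sEF_z^s\|$ by $e^{4\pi s}\|e\|$. The shifts involved are distinct modulo $N$, hence orthogonal for the trace inner product, so $\|e\|^2=\|E\|_F^2/N$. ∎

The next lemma uses the fact that $U$ and $W$ do not commute.

**Lemma 2.** For all $u,w\in\mathbb C^N$,

$$\sum_{0\le i,j<J}|\langle w,W^jU^iu\rangle|^2\le2J\|w\|^2\|u\|^2 .$$

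*Proof.* By duality it suffices to show that $\|\sum c_{ij}W^jU^iu\|^2\le2J\|c\|^2\|u\|^2$. Put $f_i(n)=\sum_jc_{ij}\omega^{jq_0n}$. By the Cauchy–Schwarz inequality in $i$,

$$\sum_n\Big|\sum_if_i(n)u(n-il_0)\Big|^2\le\sum_n|u(n)|^2\sum_i\sum_{0\le i'<J}|f_i(n+i'l_0)|^2 .$$

The large sieve inequality [15] states that $\sum_p|\sum_{0\le j<J}c_je^{2\pi\imath j\theta_p}|^2\le(J-1+h^{-1})\|c\|^2$ whenever the points $\theta_p\in\mathbb T$ are $h$-separated. The $J$ points $q_0(n+i'l_0)/N$ are $h$-separated with $h=l_0q_0/N$, and $h^{-1}<J+1$. The innermost sum is therefore at most $2J\sum_j|c_{ij}|^2$. ∎

### 3. Many cells must be observed

**Lemma 3.** There are a set $\Omega_0\subset\mathbb T^2$ of measure at least $1/4$ and a measurable family of vectors $u_z$ such that, for $z\in\Omega_0$,

$$\|u_z\|\le4,\qquad\operatorname{out}_z^{3r}(u_z)\le N^{-10},\qquad\|P_{\mathcal R}u_z\|\ge\kappa/2 .$$

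*Proof.* Consider the unit vectors $p_z(l,q)=(ab)^{-1/2}e^{-2\pi\imath(q\theta+l\varphi)}$ on $\mathcal C$. They satisfy $\int p_zp_z^*\,dz=I/(ab)$. With $D_n(u)=n^{-1/2}\sum_{0\le j<n}e^{2\pi\imath ju}$, put

$$y_z=H(p_z)x=D_b(\mathbf t-\theta)D_a(\mathbf f-\varphi)x .$$

Jensen's inequality gives

$$\int\frac{dz}{1+\rho\|P_{\mathcal R}y_z\|^2}\le\int p_z^*(I+\rho M_{\mathcal C}^*M_{\mathcal C})^{-1}p_z\,dz\le\frac14 .$$

Hence $\|P_{\mathcal R}y_z\|\ge\kappa$ on a set of measure at least $1/2$. Also $\int\|y_z\|^2dz=1$, so $\|y_z\|\le3$ outside a set of measure at most $1/9$.

It remains to remove the tails of $y_z$. Let $K=|D_b|^{2m}/\int|D_b|^{2m}$. The polynomial $(D_b/\sqrt b)^m$ has at most $mb$ coefficients, and they sum to one. Its squared $L^2$ norm is therefore at least $1/(mb)$. Since $|D_b(u)|/\sqrt b\le1/(2b|u|)$, we obtain

$$K(u)\le mb(2r)^{-2m}\le N^{-11}\qquad\text{for }|u|\ge r/b .$$

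The convolution $\psi=\mathbf 1_{\{|u|\le2r/b\}}*K$ is a trigonometric polynomial of degree at most $mb$ with values in $[0,1]$. It is at least $1-N^{-11}$ for $|u|\le r/b$, and at most $N^{-11}$ for $|u|>3r/b$. Define

$$u_z=(\psi D_b)(\mathbf t-\theta)\,F_z^r\,D_a(\mathbf f-\varphi)x .$$

The first factor moves $\mathbf f$ by at most $(m+1)b/N\le r/a$, by (7). Thus $(I-F_z^{3r})u_z=0$. Also $\|(I-T_z^{3r})u_z\|\le N^{-11}\sqrt{ab}\le N^{-10}$.

We have

$$y_z-u_z=D_b(\mathbf t-\theta)(I-F_z^r)D_a(\mathbf f-\varphi)x+\big((1-\psi)D_b\big)(\mathbf t-\theta)F_z^rD_a(\mathbf f-\varphi)x .$$

Integrate the squared norm of each term first in $\theta$ and then in $\varphi$. Using $\int|D_n|^2=1$ and $\int_{|u|>r/n}|D_n|^2\le1/(2r)$, we get

$$\int\|y_z-u_z\|^2dz\le 2/r+2N^{-22}\le\kappa^2/36 .$$

So $\|y_z-u_z\|\le\kappa/2$ outside a set of measure at most $1/9$. Since $1/2-2/9>1/4$, the lemma follows. ∎

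### 4. Small overhead gives a projector with a thin boundary

**Lemma 4.** There are orthogonal projectors $P\succeq P_{\mathcal R}$ and $Z$, with $\operatorname{rank}P\le2G$ and $\operatorname{rank}Z\le8G/k$, such that

$$\frac1{ab}\sum_{\lambda\in\mathcal C}\|Z^\perp S_\lambda[X,P]\|_F^2\le240\,\tau^2G\qquad\text{for }X\in\{U,W\}. \tag{8}$$

*Proof.* Choose $\lambda\in\mathcal C$ and $X\in\{I,U,W\}$ uniformly and independently. Let $A$ be $S_\lambda X$ or its adjoint, each with probability $1/2$. The map $\Phi(Y)=\mathbb E[AYA^*]$ is positive and fixes $I$.

A product $A'$ of at most $k$ such steps is, up to phase, a shift with $|l|\le L/4$ and $|q|\le B/4$. At least $LB/4$ points $\mu\in\Lambda$ remain in $\Lambda$ under all these shifts. For fixed $A'$, the average of $\|P_{\mathcal R}A'^*S_\mu P_{\mathcal D}\|_F^2$ over those points is at most $4\varepsilon^2\dim\mathcal R$, which is at most $6\varepsilon^2G$ by (3). Hence, for some $\mu$, the projector $D=S_\mu P_{\mathcal D}S_\mu^*$ satisfies

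$$\sum_{i=0}^k\operatorname{tr}\big(D\,\Phi^i(P_{\mathcal R})\big)\le6(k+1)\varepsilon^2G,\qquad\operatorname{rank}D^\perp=G. \tag{9}$$

Starting from $P_0=P_{\mathcal R}$, define increasing projectors by

$$K_j=P_j^\perp\Phi(P_j)P_j^\perp,\qquad P_{j+1}=P_j+\mathbf 1_{(\tau^2,\infty)}(K_j).$$

Since $0\preceq\Phi(P_j)\preceq I$, we have

$$K_j\preceq2\Phi(P_j)+2P_j,\qquad P_{j+1}\preceq P_j+\tau^{-2}K_j. \tag{10}$$

Let $e_j=\max_{0\le i\le k-j}\operatorname{tr}(D\,\Phi^i(P_j))$. By (10), $e_{j+1}\le5\tau^{-2}e_j$. Then (9) and (6) give $e_j\le\tau^2G$ for all $j\le k$. It follows that

$$\operatorname{rank}P_j=\operatorname{tr}(D^\perp P_j)+\operatorname{tr}(DP_j)\le2G .$$

For $j<k$, the matrix $P_{j+1}^\perp\Phi(P_j)P_{j+1}^\perp$ is the spectral part of $K_j$ on $[0,\tau^2]$. It is dominated both by $\tau^2I$ and by $K_j$. Splitting its trace along $D^\perp$ and $D$, and using (10), gives

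$$\mathbb E\|P_{j+1}^\perp AP_j\|_F^2\le\tau^2G+4e_j\le5\tau^2G. \tag{11}$$

The ranks of $P_{j+1}-P_{j-1}$, for $1\le j<k$, sum to at most $4G$. Choose $j$ for which this rank is at most $4G/(k-1)\le8G/k$, and put $P=P_j$ and $Z=P_{j+1}-P_{j-1}$. Then

$$Z^\perp[A,P]=P_{j+1}^\perp AP_j-P_{j-1}AP_j^\perp .$$

The two terms have orthogonal ranges, and $A^*$ has the same law as $A$. By (11), $\mathbb E\|Z^\perp[A,P]\|_F^2\le10\tau^2G$. Thus, for each $X\in\{I,U,W\}$,

$$\frac1{ab}\sum_{\lambda\in\mathcal C}\|Z^\perp[S_\lambda X,P]\|_F^2\le60\,\tau^2G .$$

The identity $S_\lambda[X,P]=[S_\lambda X,P]-[S_\lambda,P]X$ now gives (8). ∎

### 5. A thin boundary is negligible in most cells

**Lemma 5.** Let $X\in\{U,W\}$ and $\Gamma=[X,P]$. For all $z$ outside a set of measure at most $1/50$, every vector $v$ with

$$\|v\|\le4,\qquad\operatorname{out}_z^{4r}(v)\le N^{-10} \tag{12}$$

satisfies $\|\Gamma^*v\|^2\le C(r^2\tau^2k+N^{-9})$.

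*Proof.* By (4) and Lemma 4, $\operatorname{rank}Z\le8\eta ab$.

*Step 1: an operator adapted to one vector.* Fix $w\in\mathbb C^N$. The subspace $\{h\in\mathbb C^{\mathcal C}:ZH(h)w=0\}$ has codimension $d\le8\eta ab$. Choose an orthonormal basis $h_1,\dots,h_{ab}$ of $\mathbb C^{\mathcal C}$ whose last $ab-d$ vectors span this subspace, and put

$$E=\frac1{ab}\sum_{i\le d}H(h_i)^*H(h_i).$$

The operator $E$ does not depend on the choice of basis and is a Borel function of $w$. The same sum over all $i$ equals $(ab)^{-1}\sum_{\lambda\in\mathcal C}S_\lambda^*S_\lambda=I$. Hence

$$0\preceq E\preceq I,\qquad\|E\|_F^2\le\operatorname{tr}E=\frac{Nd}{ab}\le8\eta N .$$

Let $\Theta=\mathbf 1_{[3/4,1]}(E)$. Since $H(h_i)w=Z^\perp H(h_i)w$ for $i>d$,

$$\|\Theta^\perp w\|^2\le4\langle w,(I-E)w\rangle\le\frac4{ab}\sum_{\lambda\in\mathcal C}\|Z^\perp S_\lambda w\|^2. \tag{13}$$

Call $z$ *good for $w$* if $\|T_z^{5r}EF_z^{5r}\|\le1/2$. The operator $E$ involves only shifts with $|l|<a$ and $|q|<b$. By Lemma 1(iii) and Markov's inequality, the points that are not good have measure at most $32\eta e^{40\pi r}=1/200$.

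*Step 2: decay in a good cell.* Let $z$ be good for $w$, and let $v$ satisfy (12). By (7) and Lemma 1(i), $\operatorname{out}_z^{5r}(E^jv)\le N^{-10}$ for $0\le j\le m$. Therefore

$$\|E^{j+1}v\|\le\tfrac12\|E^jv\|+2N^{-10}\qquad(0\le j<m),$$

and so $\|E^mv\|\le8N^{-10}$. It follows that $\|\Theta v\|\le(4/3)^m\|E^mv\|\le CN^{-5}$. Applying Lemma 1(ii) to $\Theta^\perp w$, we obtain

$$|\langle w,v\rangle|\le4\|F_z^{4r}T_z^{4r}\Theta^\perp w\|+CN^{-5}\|w\|. \tag{14}$$

*Step 3: from one vector to the whole range.* Take $w=\Gamma\xi$ with $\xi\sim\mathcal{CN}(0,I)$, so that $E$ and $\Theta$ are random. By Fubini's theorem and Markov's inequality, every $z$ outside a set of measure $1/100$ is good for $w$ with probability at least $1/2$.

By Lemma 1(ii), (13), (8) and (4),

$$\int\mathbb E\|F_z^{4r}T_z^{4r}\Theta^\perp w\|^2dz\le\frac{64r^2}{ab}\cdot960\,\tau^2G\le Cr^2\tau^2k .$$

So the integrand is at most $Cr^2\tau^2k$, with a larger $C$, outside another set of measure $1/100$.

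Fix $z$ outside both sets, and fix a deterministic $v$ satisfying (12). The variable $|\langle w,v\rangle|^2$ is exponential with mean $\|\Gamma^*v\|^2$. Any event of probability at least $1/2$ carries at least the fraction $\int_0^{\log2}ue^{-u}du>1/8$ of this mean. We square (14) and integrate over the event that $z$ is good. Since $\mathbb E\|w\|^2\le4N$, this gives

$$\tfrac18\|\Gamma^*v\|^2\le Cr^2\tau^2k+CN^{-9}. \qquad∎$$

### 6. End of the proof

Remove from $\Omega_0$ the exceptional sets of Lemma 5 for $U$ and for $W$. The remaining set $\Omega$ has measure at least $1/5$. For $z\in\Omega$ and $0\le i,j<J$, put $v_{ij}=W^jU^iu_z$. Since $Jl_0\le N/b$ and $Jq_0\le N/a$, Lemma 1(i) shows that all these vectors satisfy (12).

If $v'=Xv$ with $X\in\{U,W\}$, then $[X,P]^*v'=Pv-X^*Pv'$. Hence

$$\big|\,\|Pv\|-\|Pv'\|\,\big|\le\|[X,P]^*v'\| .$$

Each $v_{ij}$ is reached from $u_z$ in fewer than $2J$ such steps within the family. Lemmas 3 and 5 give

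$$\|Pv_{ij}\|\ge\frac\kappa2-CJ\big(r\tau\sqrt k+N^{-9/2}\big)\ge\frac\kappa4 .$$

The last inequality holds for large $k$, by (5) and $\tau=J^{-2}$.

Now let $w$ range over an orthonormal basis of the range of $P$, which has at most $\min\{2G,N\}$ elements. By Lemma 1(ii) and Lemma 2,

$$\frac1{J^2}\sum_{i,j}|\langle w,v_{ij}\rangle|^2\le\frac{64}J\|F_z^{4r}T_z^{4r}w\|^2+2N^{-20}.$$

Sum over $w$ and integrate over $\Omega$. Using Lemma 1(ii), (4) and (5), we find

$$\frac{\kappa^2}{80}\le\frac{Cr^2G}{Jab}+2N^{-19}\le\frac{Cr^2}k .$$

This fails when $k$ is large in terms of $\rho$. Hence (4) is false, and Theorem 1 is proved. ∎

## Appendix B: Proof of Theorem 2

Again write $a=s_{\rm d}$ and $b=s_{\rm D}$. We give one construction for each term of $G_\star$.

### 1. Fourier sampling

A *sampled Fourier matrix* on a finite abelian group has entries $F_{y,\lambda}=\xi_y\chi_y(\lambda)$. Here $(\chi_y)_{y\in\mathcal Y}$ are distinct characters, $\xi_y>0$ and $\|\xi\|=1$. For any fixed isometry tolerance we use two facts.

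**(F1)** On a group of order $n$, some such matrix with $O(s\log^3(2n))$ rows is a near-isometry on all $s$-sparse vectors.

Indeed, Haviv and Regev [12, Theorem 3.7] prove that, for large $n$ and $s$, a sample of $O(s\log^2s\log n)$ independent uniform rows of a unitary matrix with entries $O(n^{-1/2})$, suitably rescaled, has this property with high probability. We merge repeated rows into the weights. For bounded $s$ we increase $s$, and for bounded $n$ we keep all rows.

**(F2)** On $\mathbb Z_n$, some such matrix with $O(s)$ rows is a near-isometry on every interval of length $s$. By taking Kronecker products, $O(ab)$ rows suffice for all $a\times b$ rectangles in $\mathbb Z_L\times\mathbb Z_B$.

To prove this, let $p=C_0s$ with $C_0$ a large integer. If $n\le p$, keep all rows. Otherwise keep the rows $\lfloor jn/p\rfloor$, $0\le j<p$, with equal weights. For $f(u)=\sum_{0\le i<s}\alpha_ie^{2\pi\imath iu}$, discrete orthogonality gives

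$$\frac1p\sum_j|f^{(h)}(j/p)|^2\le(2\pi s)^{2h}\|\alpha\|^2,$$

with equality for $h=0$. Our nodes differ from $j/p$ by less than $1/n$. By Taylor expansion, the norm of the weighted samples differs from $\|\alpha\|$ by at most $(e^{2\pi/C_0}-1)\|\alpha\|$. Translating the interval only changes the phases of the rows.

Below, (F2) gives part (a) of the theorem and (F1) gives part (b).

### 2. Time-domain and frequency-domain pilots

These are the classical guarded designs [4], [5], subsampled as in [1].

Take $F$ on $\mathbb Z_B$ with $s=b$. Place an impulse of amplitude $\xi_j$ at time $jN/B$ for each $j\in\mathcal Y$. Observe the samples $jN/B+l$ for $0\le l<L$, which are distinct because $N/B\ge L$. Their values are

$$\xi_j\sum_q\alpha_{l,q}\,\omega^{ql}e^{2\pi\imath qj/B}.$$

Up to phases, $F$ thus acts separately on each delay, and (1) follows. Send data on all samples at distance at least $L$ from the impulses. The leakage is zero and $G\le(2L-1)|\mathcal Y|$. This gives the term $Lb$.

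Next take $F$ on $\mathbb Z_L$ with $s=a$. Place a tone of amplitude $\xi_j$ at frequency index $jN/L$, and observe the tones $jN/L+q$ for $|q|\le Q$. Their values are $\xi_j\sum_l\alpha_{l,q}e^{-2\pi\imath jl/L}$. Each Doppler bin contains at most $a$ active delays, so (1) follows again. Send data on all tones at distance more than $2Q$ from the pilots. The leakage is zero and $G\le(2B-1)|\mathcal Y|$. This gives the term $Ba$.

### 3. Gaussian pilots with Hermite guards

Let $\varepsilon>0$. Matching a Gaussian pulse to the channel spreads is standard [11], as is compressive sampling of a time-frequency lattice [8], [9]. We add a guard subspace for each pulse and bound its dimension.

Put $w=L/\sqrt\sigma$, so that $L\le w\le N/B$. On $\mathbb Z$ define

$$g(n)=2^{1/4}w^{-1/2}e^{-\pi(n/w)^2},\qquad g_p(n)=\frac{(n/w)^p}{p!}\,g(n).$$

Let $y$ range over the lattice points $(iN/B,\,jN/L)$ with $0\le i<B$ and $0\le j<L$. For a window $h$ on $\mathbb Z$, let $\mathcal S_hc\in\mathbb C^N$ be the $N$-periodization of $\sum_yc_yS_yh$. Periodization commutes with integer shifts.

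*Synthesis bounds.* If $|h(n)|\le Aw^{-1/2}e^{-(n/w)^2}$, then $\|\mathcal S_h\|\le CA$. To see this, put $f_i(n)=\sum_jc_{ij}e^{2\pi\imath jn/L}$, with $i$ taken modulo $B$. Then

$$(\mathcal S_hc)(n)=\sum_{i\in\mathbb Z}f_i(n)h(n-iN/B).$$

Since $N/B\ge w$, the weights $e^{-(n-iN/B)^2/w^2}$ have bounded sum over $i$. The Cauchy–Schwarz inequality gives

$$\|\mathcal S_hc\|^2\le\frac{CA^2}w\sum_{i=0}^{B-1}\sum_{n\in\mathbb Z}|f_i(n)|^2e^{-(n-iN/B)^2/w^2}\le CA^2\|c\|^2 .$$

The last step uses $w\ge L$ and the fact that $|f_i|^2$ sums to $L\sum_j|c_{ij}|^2$ over any $L$ consecutive integers.

Maximizing $|u|^pe^{-(\pi-1)u^2}$ and using $p!\ge(p/e)^p$, we deduce

$$\|\mathcal S_{g_p}\|\le Cp^{-p/2},\qquad\text{with }0^0=1. \tag{15}$$

On the real line, the inner product of $g$ with $S_{l,q}g$ has modulus $\exp\big(-\frac\pi2(l^2/w^2+q^2w^2/N^2)\big)$. By Poisson summation, each entry of $\mathcal S_g^*\mathcal S_g$ is a sum of such inner products over offsets congruent modulo $N$. Summing absolute values along a row gives

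$$\|\mathcal S_g^*\mathcal S_g-I\|\le\sum_{(i,j)\in\mathbb Z^2\setminus\{0\}}e^{-\pi(i^2+j^2)/(2\sigma)}\le C\sqrt\sigma. \tag{16}$$

*Action of a path.* For $\lambda=(l,q)\in\pm\Lambda$, put $\zeta_\lambda=2\pi(l/w+\imath qw/N)$, so that $|\zeta_\lambda|\le9\sqrt\sigma$. Then

$$(S_\lambda g)(n)=e^{-\pi l^2/w^2}e^{\zeta_\lambda n/w}g(n)=\sum_{p\ge0}\gamma_p(\lambda)g_p(n),\qquad|\gamma_p|\le(9\sqrt\sigma)^p,\quad|\gamma_0-1|\le\pi\sigma. \tag{17}$$

Moreover $S_\lambda S_y=\chi_y(\lambda)S_yS_\lambda$, where $\chi_y(\lambda)=e^{2\pi\imath(iq/B-jl/L)}$. These are exactly the characters of $\mathbb Z_L\times\mathbb Z_B$.

*The scheme.* Take a sampled Fourier matrix $F$ on this group, for $a\times b$ rectangles in part (a) and for sparsity $ab$ in part (b). With its row set $\mathcal Y$ and weights $\xi$, define

$$x=\frac{\mathcal S_g\xi}{\|\mathcal S_g\xi\|},\qquad\mathcal R=\mathcal S_g(\mathbb C^{\mathcal Y}),\qquad\mathcal D=\Big(\sum_{p<k}\mathcal S_{g_p}(\mathbb C^{\mathcal Y})\Big)^\perp .$$

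Then $G\le k|\mathcal Y|$. By (17),

$$H(\alpha)\mathcal S_g\xi=\sum_{p\ge0}\mathcal S_{g_p}F(\gamma_p\alpha),$$

where $\gamma_p\alpha$ is the entrywise product. Its support lies in that of $\alpha$. For admissible $\alpha$, the near-isometry of $F$, (15) and (17) therefore give

$$\|H(\alpha)\mathcal S_g\xi-\mathcal S_gF\alpha\|\le C\sqrt\sigma\|\alpha\| .$$

Since $\mathcal S_gF\alpha\in\mathcal R$, it follows from (16) that $\big|\|M\alpha\|-\|F\alpha\|\big|\le C\sqrt\sigma\|\alpha\|$. This proves (1) when $\sigma_0$ and the tolerance of $F$ are small in terms of $\delta$.

*Leakage.* A unit vector of $\mathcal R$ has the form $\mathcal S_gc$ with $c\in\mathbb C^{\mathcal Y}$ and $\|c\|\le2$. In the expansion of $S_{-\lambda}\mathcal S_gc$ given by (17), the terms with $p<k$ lie in $\mathcal D^\perp$. Taking $\sigma_0\le81^{-2}$, we obtain

$$\varepsilon_{\max}\le C\sum_{p\ge k}(81\sigma/p)^{p/2}\le C\exp\Big(-\frac k4\log\frac k\sigma\Big).$$

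Choose $k=\lceil C_1k_\varepsilon\rceil$ with $C_1\ge1$. Put $t=\log(1/\varepsilon)$ and $u=t/\sigma\ge10$. Then $k/\sigma\ge u/\log(2+u)\ge\sqrt{2+u}$, and so $k\log(k/\sigma)\ge C_1t/2$. Since $t\ge\log2$, a large absolute $C_1$ gives $\varepsilon_{\max}\le\varepsilon$. This gives the term $abk_\varepsilon$.

The best of the three schemes proves the theorem. ∎

## Appendix C: Proof of Theorem 3

We reduce to the on-grid case by receiver windowing, a standard way to confine Doppler leakage [16]. Constants may depend on $\beta$.

Let $m=\lceil t\rceil$, and let $K$ be the probability density on $\mathbb R$ proportional to $\operatorname{sinc}^{2m}(2u/\beta)$, where $\operatorname{sinc}v=\sin(\pi v)/(\pi v)$. The function $\operatorname{sinc}^m$ is the Fourier transform of a probability density on an interval of length $m$, so $\int\operatorname{sinc}^{2m}\ge1/m$. Hence

$$\int_{|u|\ge\beta/2}K(u)\,du\le2\pi^{-2m}\le\varepsilon .$$

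The window $\psi=\mathbf 1_{[\beta/2,\,1-\beta/2]}*K$ therefore has the following properties:

- $0\le\psi\le1$, and $\psi\ge1/2$ on $[\beta,1-\beta]$;
- $\sum_{i\in\mathbb Z\setminus\{0\}}\psi(u+i)\le\varepsilon$ for $u\in[0,1]$;
- $|\hat\psi|\le1$, and $\hat\psi$ vanishes outside $[-2m/\beta,\,2m/\beta]$.

Poisson summation gives, for real $\nu$ and $u\in[0,1]$,

$$\Big|\psi(u)e^{2\pi\imath\nu u}-\sum_{q\in\mathbb Z}\hat\psi(q-\nu)e^{2\pi\imath qu}\Big|\le\varepsilon. \tag{18}$$

Put $\Psi=\operatorname{diag}(\psi(n/N))$, $A=\sum_p|g_p|$ and $\alpha_{l,q}=\sum_{p:\,l_p=l}g_p\hat\psi(q-\nu_p)$. The margin on the $\nu_p$ ensures that $\alpha$ is supported in $\Lambda$. It is $(s_{\rm d},s')$-sparse for some $s'\le Cts_{\rm D}$ that does not depend on the channel. Furthermore,

$$\|\alpha\|_1\le CtA,\qquad\|\Psi H-H(\alpha)\|\le\varepsilon A .$$

Use Theorem 2(b) with $\delta=1/4$ and sparsity levels $\min\{3s_{\rm d},L\}$ and $\min\{3s',B\}$. Its overhead is as claimed. The observation equals $M\alpha+e$, where

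$$e=P_{\mathcal R}\Psi w+P_{\mathcal R}H(\alpha)d+P_{\mathcal R}\big(\Psi H-H(\alpha)\big)(x+d).$$

The middle term has norm at most $\varepsilon\|\alpha\|_1\|d\|$, so

$$\|e\|\le\|P_{\mathcal R}\Psi w\|+C\varepsilon tA(1+\|d\|).$$

Let $\hat\alpha$ be a least-squares fit among $(s_{\rm d},s')$-sparse vectors. Then $\|M(\hat\alpha-\alpha)\|\le2\|e\|$, and HiRIP gives $\|\hat\alpha-\alpha\|\le3\|e\|$. On the interior of the frame define

$$\hat h_{l,n}=\psi(n/N)^{-1}\sum_q\hat\alpha_{l,q}\,\omega^{qn}.$$

By Parseval's identity, (18) and $\psi\ge1/2$, the error in the theorem is at most $2\|\hat\alpha-\alpha\|+2\varepsilon A$. This proves the stated bound. ∎

The search over supports can be replaced by hierarchical hard thresholding pursuit. When $\delta_{3s_{\rm d},2s'}<1/\sqrt3$, its iterates approach $\alpha$ geometrically up to an error $O(\|e\|)$ [10, Theorem 1].
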